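# When Offers Expire: The Price of Category-Aware Parity under Catalogue Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional utility parity asks that two groups of users draw the same utility from each category of items. We study when this parity survives changes in the catalogue, and at what cost. We characterize the stable policies by the vanishing of a signed flow on category counts. Under equal demand and with a reserve of neutral items, any parity policy can be made stable by sampling a list from its exposure and placing the $j$-th item at position $2^j-1$. This exponential spacing is unavoidable, even when the groups have identically distributed interests. For NDCG@$K$, the worst-case share of utility retained is $(1+o(1))\log_2K\cdot\ln\ln K/K$. With $A$ categories, the loss factor is $\min\{\sqrt A,\max(\sqrt K,A^{1/3}),K\}$ up to logarithms. If a relative gap of $1/r$ is tolerated, delivering $k$ items takes $k^{r+o(1)}$ positions.

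## 1 INTRODUCTION

The catalogue of a recommender system often changes faster than its models. On a job platform, offers are filled every day, sectors stop hiring, and candidates filter out whole categories. A ranker that sorts by score, or samples from a Plackett–Luce model, responds in a simple way: the missing offers are deleted and the others move up. The same holds for any mixture of such rankers.

Taturyan et al. (2026a) introduced conditional utility parity (CUP), which equalizes the utility of two user groups within each category. They show that it is equivalent to the stability of category utilities when the proportions of the groups change. Their catalogue is fixed, however, and parity need not survive when it changes. Suppose that men see pages devoted to one category, while women see pages that alternate between two. CUP may hold exactly. If one category thins out, the offers of the other move up for women and stay in place for men. A gap then opens in a category that has not changed at all.

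We therefore ask which policies keep parity as the catalogue changes, and how much utility this costs. The difficulty is a regress. For an item to react in the same way in both groups, each group must display above it the categories that the other group displays. These additions also lie above the next item, so they must be copied in turn, and the page doubles at every step. We prove that this doubling suffices and that, in the worst case, no policy avoids it.

**Contributions** We first characterize the policies whose parity is stable, per category or in aggregate (Section 3). We then give a padding procedure that produces stable policies without access to the sensitive attribute at prediction time (Section 4). Finally, we determine the worst-case price of stability as a function of the position discount, of the number of categories, and of the tolerated gap (Section 5). Proofs are in the Supplementary Material.

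**Related Works** Besides Taturyan et al. (2026a), category-aware criteria were proposed by Wang et al. (2024) and Kheya et al. (2025), also for a fixed catalogue. The stability view comes from Taturyan et al. (2026b). Dwork and Ilvento (2019) observed that competition for a slot can destroy the fairness of separately fair classifiers.

The closest results concern fairness to the ranked items. Singh et al. (2026) show through counterexamples that a fixed scoring function cannot match a re-ranking tailored to each set of documents. Gorantla et al. (2021) bound the rank displacement caused by quotas that survive the removal of top-ranked items. Vogel et al. (2021) constrain scores across thresholds. We study fairness to users, and we know of no earlier bound on the price of keeping it under catalogue changes.

Several ideas below have classical sources. Proposition 1 adapts the inversion formula of random utility theory (Block and Marschak, 1960; Falmagne, 1978) and its reading as a flow (Fiorini, 2004). The doubling resembles the spread of information in gossip protocols (Hedetniemi et al., 1988), and its damped version resembles smooth sensitivity (Nissim et al., 2007). One proof uses the peeling procedure of Barenboim and Elkin (2010).

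**Notation** We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$ and $x_\pm=\max(\pm x,0)$. The vector $\mathbf e_a$ is the $a$-th basis vector, and $|\mathbf q|$ is the sum of the coordinates of $\mathbf q$. Inequalities and floors act coordinatewise on vectors. In bounds, $c$ and $C$ are positive absolute constants.

## 2 BACKGROUND AND PRELIMINARIES

We work in the model of Taturyan et al. (2026a).

### 2.1 Users, policies, utility

The catalogue $[m]$ is split into categories $\mathcal I_1,\dots,\mathcal I_A$, and $a(i)$ is the category of item $i$. A user $Z=(X,G,Y)$ has features $X$, a group $G\in\{0,1\}$ with $p_g=\mathbb P(G=g)>0$, and a nonzero relevance vector $Y\in\{0,1\}^m$. A policy $P$ draws a permutation of the catalogue from $X$ and independent randomness.

Positions have weights $v_1\ge\dots\ge v_K>0$ summing to one, where $K\le m$ and $v_j=0$ for $j>K$. The exposure $\rho_i(P;x)$ is the expected weight of the position of item $i$. With $V(Z)=\sum_{j\le|Y|}v_j$, the utilities are
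$$\mathcal U_g^a(P)=\mathbb E\Big[\sum_{i\in\mathcal I_a}\frac{\rho_i(P;X)Y_i}{V(Z)}\,\Big|\,G=g\Big],\qquad \mathcal U(P)=\sum_{g,a}p_g\,\mathcal U^a_g(P).$$
Let $\gamma_a=\mathcal U_1^a-\mathcal U_0^a$. A policy satisfies CUP if every $\gamma_a$ is zero, and utility parity (UP) if $\sum_a\gamma_a=0$. We define the *item gaps*
$$d_i(X)=\mathbb E\Big[\Big(\frac{\mathbb 1\{G=1\}}{p_1}-\frac{\mathbb 1\{G=0\}}{p_0}\Big)\frac{Y_i}{V(Z)}\,\Big|\,X\Big],$$
so that $\gamma_a(P)=\mathbb E\sum_{i\in\mathcal I_a}\rho_i(P;X)d_i(X)$.

### 2.2 Regular discounts

**Definition 1 (Regular discount).** The discount is *regular* if $\Delta_n=\sum_{i=0}^n(-1)^{n-i}\binom ni v_{1+i}$ is nonzero for all $n\ge0$.

**Lemma 1 (Regularity of NDCG).** For every $K$, the NDCG@$K$ discount $v_j\propto\mathbb 1\{j\le K\}/\log_2(1+j)$ is regular.

This discount also satisfies $Kv_1\le v_1/v_K=\log_2(K+1)$, which we use repeatedly.

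## 3 UTILITY PARITY AND CATALOGUE STABILITY

### 3.1 Catalogue perturbations and gap flows

Fix $\theta\in[0,1]^A$. Each item of category $a$ remains available with probability $\theta_a$, independently of everything else. Unavailable items are deleted from the ranking and receive no exposure. Category filters correspond to $\theta\in\{0,1\}^A$. We keep the normalizer $V(Z)$ fixed and write $\gamma_a(P;\theta)$ for the resulting gap.

The *context* $\mathbf q(i)\in\mathbb N^A$ of an item counts the items of each category ranked above it in the full ranking. Let $S_\theta(\mathbf q)$ be a sum of independent $\mathrm{Bin}(q_b,\theta_b)$ variables, $b\in[A]$, and put $F_\theta(\mathbf q)=\mathbb E\,v_{1+S_\theta(\mathbf q)}$.

**Definition 2 (Gap flow).** The gap flow of a policy gives the lattice edge from $\mathbf q$ to $\mathbf q+\mathbf e_a$ the value
$$\nu_a(\mathbf q)=\mathbb E\sum_{i\in\mathcal I_a}d_i(X)\,\mathbb 1\{\mathbf q(i)=\mathbf q\}.$$

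Conditioning on the context gives
$$\gamma_a(P;\theta)=\theta_a\sum_{\mathbf q}\nu_a(\mathbf q)F_\theta(\mathbf q).\tag{1}$$
We call $P$ *stable* if $\gamma_a(P;\theta)=0$ for all $a$ and $\theta$.

**Proposition 1 (Stability and flows).** Let the discount be regular, and let $\Theta\subseteq[0,1]^A$ have nonempty interior.

1. CUP holds for all $\theta\in\Theta$ if and only if $\nu=0$. In that case the policy is stable.
2. UP holds for all $\theta\in\Theta$ if and only if $\nu$ is a circulation, that is, inflow equals outflow at every point of $\mathbb N^A$.
3. A stable policy exists if and only if $\mathbb E\sum_{i\in\mathcal I_a}d_i(X)=0$ for every $a$.

If items did not affect one another, the aggregate gap would be $\sum_a\theta_a\gamma_a$, and varying the catalogue would reveal every hidden disparity. In ranking, a circulation stays hidden under all catalogues. The simplest example has two items of different categories, relevant to everyone and shown in opposite orders to the two groups.

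### 3.2 The price of stability

By Proposition 1, our first assumption is necessary for stability.

**Assumption 1 (Equal demand).** For each $a$, the demand $D_a=v_1\mathbb E[\sum_{i\in\mathcal I_a}Y_i/V(Z)\mid G=g]$ does not depend on $g$.

When each user has one relevant item, $D_a$ is the probability that it lies in category $a$.

**Assumption 2 (Reserve of size $N$).** Almost surely, each category contains at least $N$ *neutral* items, that is, items with $d_i(X)=0$.

Any item known to be irrelevant to the user is neutral.

**Definition 3 (Retention).** We set
$$\Pi_A=\inf\ \frac{\sup\{\mathcal U(P):P\text{ is stable}\}}{\sup\{\mathcal U(P):P\text{ satisfies CUP}\}},\qquad \Pi=\inf_A\Pi_A .$$
The first infimum runs over catalogues and populations with $A$ categories that satisfy Assumptions 1 and 2 with $N=K$. Utility is measured on the full catalogue.

**Definition 4 (Approximate stability).** A policy is *$\varepsilon$-stable* if $|\gamma_a(P;\theta)|\le\varepsilon\,\theta_aD_a$ for all $a$ and $\theta$.

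The gap is thus compared with the demand for the items that remain available.

## 4 METHODOLOGY: PADDED POLICIES

We first extract from a policy a list that is fair at each position. We then insert neutral items to align the contexts of the two groups.

### 4.1 Fair lists

**Definition 5 (Fair list).** A fair list is a sequence of distinct items $i_1,\dots,i_k$, drawn from $X$ and independent randomness, such that $\mathbb E[d_{i_j}(X)\mathbb 1\{i_j\in\mathcal I_a\}]=0$ for all $j$ and $a$.

**Lemma 2 (Extraction).** If $P$ satisfies CUP and $1\le k\le1/v_1$, there is a fair list of length $k$ in which each $i_j$ has conditional law $\rho(P;X)$ given $X$.

### 4.2 Padding

Fix a fair list, a damping factor $\omega\in(0,1]$ and an integer $r\ge1$. We define random vectors $\lambda_j,\kappa_j\in\mathbb R_+^A$ recursively, starting from $\lambda_0=0$. At step $j$, consider the measures
$$\mu^\pm_{j,a}(\cdot)=\mathbb E\big[d_{i_j}(X)_\pm\,\mathbb 1\{i_j\in\mathcal I_a,\ \lambda_{j-1}\in\cdot\}\big].$$
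They have the same total mass $\chi_{j,a}$ because the list is fair.

Let $a=a(i_j)$. A user with $d_{i_j}(X)>0$ makes a fresh draw $\lambda'$ from $\mu^-_{j,a}/\chi_{j,a}$. A user with $d_{i_j}(X)<0$ draws it from $\mu^+_{j,a}/\chi_{j,a}$. Other users take $\lambda'=\lambda_{j-1}$. We then set
$$\kappa_j=\lambda_{j-1}+\omega\lambda',\qquad\lambda_j=\kappa_j+\mathbf e_{a}.\tag{2}$$

Independently, draw $s$ uniformly from the $r$ values $1,\omega^{-1},\dots,\omega^{1-r}$, and $U$ uniformly from $[0,1)^A$. The *padded policy* shows $i_1,\dots,i_k$ in order, with neutral items inserted so that $i_j$ has context $\lfloor s\kappa_j+U\rfloor$. It then adds neutral items until every category has appeared $N$ times, and ranks the remaining items uniformly at random.

**Lemma 3 (Padding).** Let $M_j=\omega^{-r}((1+\omega)^j-1)$, and let Assumptions 1 and 2 hold with $N\ge M_k$. The padded policy is well defined and $(1/r)$-stable. Given $X$ and the list, the expected position of $i_j$ is at most $M_j$. If $\omega=1$, the policy is stable and places $i_j$ exactly at position $2^j-1$.

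## 5 THEORETICAL GUARANTEES

Our first theorem shows that the exponential spacing of Lemma 3 is optimal. Define
$$\underline\Pi=\sum_{1\le j\le1/v_1}v_{2^j-1},\qquad\overline\Pi=\sum_{j\ge1}v_j\log_2(1+1/j).$$

**Theorem 1 (Doubling law).**

1. *Repair.* Let Assumptions 1 and 2 hold with $N=K$. For every CUP policy $P$, there is a stable policy $P'$ with $\rho_i(P';X)\ge\underline\Pi\,\rho_i(P;X)$ for all items, almost surely.
2. *Optimality.* For every regular discount, $\underline\Pi\le\Pi\le\overline\Pi\le3\underline\Pi$.
3. *NDCG.* For NDCG@$K$, as $K\to\infty$,
$$\Pi=(1+o(1))\,\frac{\log_2K\cdot\ln\ln K}{K}.$$

In the worst case, stability thus divides the weight of position $j$ by $j$, up to constants. For NDCG@20, the metric used by Taturyan et al. (2026a), the bounds give $0.29\le\Pi\le0.34$. Since the repair holds item by item, each group keeps a share $\underline\Pi$ of its utility in each category.

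The populations behind Theorem 1 have very many categories. The next result covers every number of categories.

**Theorem 2 (Number of categories).** For NDCG@$K$ and all $A\ge1$,
$$\frac{c}{h\ln^2(2K)}\le\Pi_A\le\frac{C\ln^4(2K)}{h},\qquad h=\min\big\{\sqrt A,\ \max(\sqrt K,A^{1/3}),\ K\big\}.$$

There are four regimes, including a plateau on which refining the categories has no further polynomial cost.

| Categories | $A\le K$ | $K\le A\le K^{3/2}$ | $K^{3/2}\le A\le K^3$ | $A\ge K^3$ |
|---|---|---|---|---|
| Loss factor $h$ | $\sqrt A$ | $\sqrt K$ | $A^{1/3}$ | $K$ |

Finally, the obstruction persists when a gap is tolerated.

**Theorem 3 (Tolerance).** Consider NDCG@$K$ for any $K$. Let $k\ge1$, $\varepsilon\in(0,1]$ and $r=\lceil1/\varepsilon\rceil$.

1. *Repair.* Let $M=(ek/r)^r$ if $r\le k$, and $M=2^k$ otherwise. Under Assumptions 1 and 2 with $N\ge M$, every fair list of length $k$ can be padded into an $\varepsilon$-stable policy that gives each listed item expected position at most $M$.
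2. *Optimality.* For every $N\ge K$, there is a population satisfying both assumptions in which each user has one relevant item, and a fair list of length $k$ always contains it. Under every $\varepsilon$-stable policy, the position $\mathrm{pos}$ of this item satisfies
$$\ln(1+\mathbb E\,\mathrm{pos})\ge c\,\frac{\ln(1+\varepsilon k)}{\varepsilon}.$$
For fixed $\varepsilon$ and $k\to\infty$, it satisfies $\mathbb E\,\mathrm{pos}\ge k^{1/\varepsilon-o(1)}$, uniformly in $K$ and $N$.

Since $\ln M\le C\ln(1+\varepsilon k)/\varepsilon$, the two parts match up to a constant in the exponent for all $k$ and $\varepsilon$. For fixed $\varepsilon=1/r$, the exponent $r$ is exact.

**Remark 1 (On the hard populations).** In all our hard populations, $Y$ is independent of $G$, so the groups differ only in what their features reveal. Each user has one relevant item, so renormalizing NDCG after the deletions would change nothing. The features also determine $G$, so the impossibility results apply to policies that observe the sensitive attribute.

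## 6 CONCLUSION

Category-aware parity survives catalogue changes exactly when, within each category, the two groups meet their relevant items in the same contexts. We determined the worst-case cost of this requirement: within a factor three for every regular discount, asymptotically for NDCG@$K$, and up to logarithms for each number of categories. Its size suggests recomputing a fair policy when the catalogue changes, where this is possible.

Our constructions use population quantities and a reserve of neutral items, and we do not address their estimation from data. The lower bound of Theorem 3 uses severe filters. It does not cover a positive tolerance combined with mild perturbations only.

# Supplementary Material

## Organization

- Appendix A proves Lemma 1 and Proposition 1.
- Appendix B analyzes the padded policies.
- Appendix C builds the hard populations and proves the three theorems.

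## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** The function $\ln(1+x)$ is a complete Bernstein function, so its reciprocal is a Stieltjes function (Schilling et al., 2012, Theorem 7.3). Since the reciprocal vanishes at infinity, this means that
$$\frac1{\ln(1+x)}=\int_{[0,\infty)}\frac{\sigma(dy)}{x+y}$$
for a positive measure $\sigma$. The left side is not a multiple of $1/x$, so $\sigma$ is not concentrated at $0$. Hence $1/\ln(1+j)=\int_0^1t^{j-1}\varphi(t)\,dt$, where $\varphi(t)=\int t^y\sigma(dy)$ is positive and strictly increasing on $(0,1)$.

Put $b_{n,l}(t)=\sum_{i\le l}\binom ni(-t)^i$. Then $(-1)^n\Delta_n$ is a positive multiple of $I_n=\int_0^1b_{n,K-1}\varphi$. By the Bonferroni inequalities, $b_{n,l}(t)\ge(1-t)^n$ when $l$ is even or $l\ge n$. Thus $I_n>0$ if $K$ is odd or $n<K$.

For even $K$, we have $I_K=\int_0^1((1-t)^K-t^K)\varphi(t)\,dt<0$ because $\varphi$ is strictly increasing. Moreover, $b_{n+1,K-1}-b_{n,K-1}=-t\,b_{n,K-2}\le0$. Hence $I_n<0$ for all $n\ge K$. ∎

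**Proof of Proposition 1.** Newton's formula $v_{1+S}=\sum_n\Delta_n\binom Sn$ gives
$$F_\theta(\mathbf q)=\sum_{\mathbf n\le\mathbf q}\Delta_{|\mathbf n|}\prod_b\binom{q_b}{n_b}\theta_b^{n_b}.$$
The only term of highest degree is $\Delta_{|\mathbf q|}\theta^{\mathbf q}\ne0$, so these polynomials in $\theta$ are linearly independent. A polynomial that vanishes on $\Theta$ is zero, and part 1 follows from (1).

For part 2, let $\Psi_\theta(\mathbf q)=\mathbb E\sum_{j\le S_\theta(\mathbf q)}v_j$. Then $\theta_aF_\theta(\mathbf q)=\Psi_\theta(\mathbf q+\mathbf e_a)-\Psi_\theta(\mathbf q)$. With $\nu=0$ outside $\mathbb N^A$, we get
$$\sum_a\gamma_a(P;\theta)=\sum_{\mathbf q}\Psi_\theta(\mathbf q)\sum_a\big(\nu_a(\mathbf q-\mathbf e_a)-\nu_a(\mathbf q)\big).$$
We have $\Psi_\theta(0)=0$, and for $\mathbf q\ne0$ the leading term of $\Psi_\theta(\mathbf q)$ is $\Delta_{|\mathbf q|-1}\theta^{\mathbf q}$. So the left side vanishes on $\Theta$ if and only if the net inflow is zero at every $\mathbf q\ne0$. The net inflows sum to zero, which gives the condition at the origin.

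For part 3, necessity follows from $\sum_{\mathbf q}\nu_a(\mathbf q)=\mathbb E\sum_{i\in\mathcal I_a}d_i(X)$. Conversely, under the uniform policy the law of $\mathbf q(i)$ given $X$ depends only on $a(i)$. Each $\nu_a(\mathbf q)$ is then a multiple of this expectation. ∎

## B Proofs for Section 4

We use systematic sampling (Madow, 1949). Given numbers $w_i\in[0,1]$, there is a random set that contains each $i$ with probability $w_i$ and whose size is the floor or the ceiling of $\sum_iw_i$. To obtain it, lay intervals of lengths $w_i$ end to end and keep those that meet a uniformly shifted copy of $\mathbb Z$.

**Proof of Lemma 2.** The numbers $k\rho_i(P;X)$ are at most $kv_1\le1$ and sum to $k$. Sample $k$ items with these probabilities and shuffle them uniformly. Each $i_j$ has conditional law $\rho(P;X)$, so $\mathbb E[d_{i_j}(X)\mathbb 1\{i_j\in\mathcal I_a\}]=\gamma_a(P)=0$. ∎

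A *page* is a random initial segment of a ranking. Its gap flow is given by Definition 2, with the sum restricted to the items on the page.

**Lemma 4 (Completion).** Let Assumptions 1 and 2 hold. Suppose a page has at most $N$ items of each category, and its flow satisfies $\sum_{\mathbf q}\nu_a(\mathbf q)=0$ for all $a$. Then it extends to a policy with the same gap flow.

**Proof.** Add neutral items until each category has appeared exactly $N$ times, and rank the rest uniformly. Given $X$ and this prefix, the context of a remaining item has a law that depends only on its category. The remaining items therefore add to $\nu_a(\mathbf q)$ a constant multiple of their expected total gap in category $a$. This total is zero, since it is zero for the whole category, for the page, and for the neutral items. ∎

**Proof of Lemma 3.** By induction on (2), $|\lambda_j|=((1+\omega)^j-1)/\omega$, so $s|\lambda_j|\le M_j$. Put $\mathbf q_j=\lfloor s\kappa_j+U\rfloor$. Since $s\ge1$,
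$$\mathbf q_j+\mathbf e_{a(i_j)}\le\lfloor s\lambda_j+U\rfloor .$$
The right side is at most $\mathbf q_{j+1}$ when $j<k$, and has coordinates at most $N$ when $j=k$. The prescribed contexts can therefore be realized, and Lemma 4 applies.

The expected position of $i_j$ is $1+\mathbb E s\,|\kappa_j|\le\mathbb Es\,|\lambda_j|\le M_j$. If $\omega=1$, then $s=1$ and $\kappa_j$ is integral, so the position is $|\lambda_j|=2^j-1$.

Fix $\theta$ and set $\Phi(\kappa)=\mathbb E_{s,U}F_\theta(\lfloor s\kappa+U\rfloor)$. By (1) and Lemma 4,
$$\gamma_a(P;\theta)=\theta_a\sum_j\chi_{j,a}\,\mathbb E\big[\Phi(\lambda^++\omega\lambda^-)-\Phi(\lambda^-+\omega\lambda^+)\big],$$
where, in the $j$-th term, $\lambda^\pm$ are independent with laws $\mu^\pm_{j,a}/\chi_{j,a}$. This is zero if $\omega=1$.

In general, each of the two arguments of $\Phi$ is at most $1/\omega$ times the other. The function $\Phi$ is nonincreasing, and telescoping over the $r$ scales gives $\Phi(\kappa)-\Phi(\kappa/\omega)\le v_1/r$. The bracket is therefore at most $v_1/r$ in absolute value. Finally,
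$$\sum_j\chi_{j,a}\le\mathbb E\sum_{i\in\mathcal I_a}d_i(X)_+\le D_a/v_1 .\qquad∎$$

## C Proofs for Section 5

### C.1 Graph populations

Take a $k$-regular bipartite multigraph with sides $0$ and $1$. Its edges are items, distributed among the categories. Each category also has $N\ge K$ items that are never relevant. Draw $G$ uniformly and, independently, a uniform edge $i^\star$. This edge is the user's only relevant item, and $X$ is its endpoint on side $G$.

Assumptions 1 and 2 hold. The vertex $X$ is uniform, and given $X$, the item $i^\star$ is uniform among the $k$ incident edges, which we call *candidates*. For a regular discount, Proposition 1 says that a policy is stable if and only if
$$(a(i^\star),\mathbf q(i^\star))\text{ is independent of }G.\tag{3}$$

Let $H_n$ be the number of candidates in the first $n$ positions. Then
$$\mathbb P(\mathrm{pos}\le n)=\frac{\mathbb EH_n}k,\qquad\mathcal U(P)=\frac1{kv_1}\sum_{n\le K}(v_n-v_{n+1})\,\mathbb EH_n .$$
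Let $P_0$ rank the candidates first, in uniform order. Given $(G,i^\star)$, the position of $i^\star$ is uniform on $[k]$. So $P_0$ satisfies CUP, and its first $k$ items form a fair list. If $k\ge K$, then $\mathcal U(P_0)=1/(kv_1)$, and
$$\frac{\mathcal U(P)}{\mathcal U(P_0)}=\sum_{n\le K}(v_n-v_{n+1})\,\mathbb EH_n\le v_1\,\mathbb EH_K.\tag{4}$$

### C.2 The doubling inequality

Finite $k$-regular graphs of arbitrarily large girth exist (Erdős and Sachs, 1963). Passing to the bipartite double cover does not decrease the girth. Fix such a bipartite graph with girth greater than $2R$, and give each edge its own category. Write $\mathbb E_x$ for the expectation over the ranking when $X=x$, and $q_T(i)=\sum_{b\in T}q_b(i)$ for a set $T$ of edges.

**Lemma 5 (Doubling inequality).** Let $M\ge1$ be an integer. Let $\psi:\{1,2,\dots\}\to[0,b]$ be nondecreasing, with
$$\psi(n)-\psi(f)\ge\ln(n/f)-\beta\qquad\text{for }1\le f\le n\le M.$$
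Suppose that, for every edge $xy$ and every set $T$ of other edges,
$$\big|\mathbb E_x\psi(1+q_T(xy))-\mathbb E_y\psi(1+q_T(xy))\big|\le\eta .$$
Then, for all $z>0$ and with $\ell(z)=(1+z)\ln(1+z)-z\ln z$,
$$(\ell(z)-\beta)\,\mathbb EH_{M-1}\le z\ln M+b(1+k/R)+k\eta .$$

**Proof.** For adjacent $x,y$, let $T^t_{xy}$ be the set of edges on non-backtracking walks of length at most $t$ that start at $y$ and do not begin with the edge $xy$. For $0\le t<R$, the girth condition makes the $k$ branches $\{xy\}\cup T^t_{xy}$ at $x$ pairwise disjoint, with $xy\notin T^t_{xy}$. Also, $T^{t+1}_{yx}$ is the union of the branches at $x$ other than that of $y$.

Fix $x$ and a ranking, and order the candidates $xy_1,\dots,xy_k$ by position. Define
$$f_j^t=1+q_{T^t_{xy_j}}(xy_j),\qquad n_j^t=1+q_{T^t_{y_jx}}(xy_j),\qquad c_j^t=1+\sum_{i\le j}f_i^t .$$
Contexts increase along the ranking, and each earlier candidate counts in the context of a later one. By disjointness, $n_j^{t+1}\ge c^t_{j-1}$, and the position of $xy_j$ is at least $c_j^t-1$. In particular, $c_H^t\le M$ for $H=H_{M-1}$.

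Using $c_j^t\ge f_j^t$ to drop the terms with $j>H$, we obtain
$$\sum_{j\le k}\big[\psi(n_j^{t+1})-\psi(f_j^t)\big]\ \ge\ \sum_{j\le k}\big[\psi(c_j^t)-\psi(f_j^t)\big]-b\ \ge\ \sum_{j\le H}\ln\frac{c_j^t}{f_j^t}-\beta H-b .$$
The minimum of $-\ln(1-w)-z\ln w$ over $w\in(0,1)$ is $\ell(z)$. Taking $w=c^t_{j-1}/c^t_j$ gives $\ln(c_j^t/f_j^t)\ge\ell(z)-z\ln(c_j^t/c_{j-1}^t)$. The last display is therefore at least $(\ell(z)-\beta)H-z\ln M-b$.

Now average over $t=0,\dots,R-1$. By telescoping, replacing $n_j^{t+1}$ with $n_j^t$ changes the average of the left side by at most $kb/R$. It remains to take expectations. Let $n_0$ be the number of vertices. Summing over ordered adjacent pairs, and exchanging $x$ and $y$ in the terms with $f$, we get
$$\mathbb E\sum_j\big[\psi(n^t_j)-\psi(f^t_j)\big]=\frac1{n_0}\sum_{(x,y)}(\mathbb E_x-\mathbb E_y)\,\psi\big(1+q_{T^t_{yx}}(xy)\big)\le k\eta.\qquad∎$$

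### C.3 Proof of Theorem 1

**Repair.** Let $J=\lfloor\log_2(K+1)\rfloor$. Take the list of Lemma 2 with length $\min(\lfloor1/v_1\rfloor,J)$, and apply Lemma 3 with $\omega=1$. The item at position $2^j-1$ has conditional law $\rho(P;X)$, and $v_{2^j-1}=0$ for $j>J$. This proves part 1, and hence $\Pi\ge\underline\Pi$.

**Optimality.** Use the population of Section C.2 with $k=K$, and consider a stable policy. By (3), Lemma 5 applies with $\psi(n)=\ln\min(n,M)$, $b=\ln M$ and $\beta=\eta=0$. Taking $z=1$, so that $\ell(z)=2\ln2$, gives
$$\mathbb EH_n\le\Big(1+\frac{K}{2R}\Big)\log_2(n+1)\qquad\text{for all }n.$$
Insert this in (4), sum by parts and let $R\to\infty$. This gives $\Pi\le\overline\Pi$.

The numbers $\log_2(1+1/j)$ sum to one over each block $2^t\le j<2^{t+1}$, so $\overline\Pi\le\sum_{t\ge0}v_{2^t}$. With $k_0=\lfloor1/v_1\rfloor$ and $v_n\le1/n$, this is at most $v_1+\underline\Pi+2^{-k_0}$. Since $2^{-k_0}\le1/(k_0+1)\le v_1\le\underline\Pi$, we get $\overline\Pi\le3\underline\Pi$.

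**NDCG.** Here $1/v_1\ge\sum_{j\le J}2^{j-1}/j\ge J$, and $v_{2^j-1}=v_1/j$ for $j\le J$. Hence $\underline\Pi=v_1\sum_{j\le J}1/j$, and $\overline\Pi\le\sum_{t\ge0}v_{2^t}\le v_1+\underline\Pi$. Part 3 follows from $v_1\sim\log_2K/K$. ∎

### C.4 Proof of Theorem 2: constructions

If $K<4$ or $A>K^3$, the bound $\Pi_A\ge v_1\ge1/K$ from Theorem 1 suffices. Otherwise, let $P$ satisfy CUP, and let $L$ be the set of items in the list of Lemma 2 with
$$k=\lfloor\min(1/v_1,K/4)\rfloor\ge1/(8v_1).$$
Put $W=(X,L)$, $n_a=|L\cap\mathcal I_a|$ and $b_a=\sum_{i\in L\cap\mathcal I_a}d_i(X)$. Then $\mathbb Eb_a=0$.

A *scheme* draws, given $W$, a template $\tau\in\mathbb N^A$ with $|\tau|\le K$, and a set $L'\subseteq L$ with $|L'\cap\mathcal I_a|\le\tau_a$ for all $a$. We fill the template with neutral items and shuffle the resulting page uniformly. The context of an item then has a law determined by $\tau$ and its category. By Lemma 4, the scheme yields a stable policy whenever
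$$\mathbb E\Big[\mathbb 1\{\tau=\mathbf t\}\sum_{i\in L'\cap\mathcal I_a}d_i(X)\Big]=0\qquad\text{for all }a,\mathbf t.\tag{5}$$
Suppose also that, given $W$, each item of $L$ lies in $L'$ with probability at least $\phi$. Then item $i$ has exposure at least
$$\phi\,kv_K\,\rho_i(P;X)\ge\frac{\phi\,\rho_i(P;X)}{8\log_2(K+1)}.$$
It therefore suffices to achieve (5) with $\phi\ge c/(h\ln(2K))$.

#### C.4.1 Few categories: $A\le K$

Let $t=\lceil\sqrt A\rceil$ and $s=\lfloor K/t\rfloor\ge k/\sqrt A$. For a $t$-subset $T\subseteq[A]$, put $w(T)=t/A+\sum_{a\in T}n_a/k$. Draw $T$ with probability $Aw(T)/(2t\binom At)$, and give each of its categories $s$ slots. These probabilities sum to one, since the average of $w(T)$ is $2t/A$.

For $a\in T$, select each item of $L\cap\mathcal I_a$ with probability $1/(\sqrt A\,w(T))$. These probabilities are at most one and sum to at most $s$, so systematic sampling respects the template.

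Given $W$, the probability of drawing $T$ and selecting a given item of $L$ with category in $T$ is the constant $\sqrt A/(2t\binom At)$. This proves (5). Summing over the sets $T$ that contain the category gives $\phi=1/(2\sqrt A)$.

#### C.4.2 Many categories: $K<A\le K^3$

Here $h=\max(\sqrt K,A^{1/3})$. Let $s=\lfloor K/h\rfloor$, so that $s\ge K/(2h)$ and $s^2\le K$. Call category $a$ *heavy* for $W$ if $n_a\ge s$, and *light* if $1\le n_a<s$.

Let $\chi_a=\mathbb E(b_a)_+=\mathbb E(b_a)_-$, and let $\mu_a^\pm$ be the law of $W$ reweighted by $(b_a)_\pm/\chi_a$. If $\chi_a=0$, take for $\mu_a^\pm$ any laws carried by $\{n_a\ge1\}$. Put $\alpha_a^\pm=\mu_a^\pm(a\text{ is heavy})$. For a given user and category, $\sigma$ denotes the sign $-$ if $b_a>0$, and $+$ otherwise.

**First scheme.** The user takes one of two actions, each with probability $1/2$.

- *Lead.* Extend $L$ to $K$ elements with dummies, draw a uniform $s$-subset, and let $L''$ be its real items. Set $\tau_a=s|L''\cap\mathcal I_a|$, and select each item of $L''\cap\mathcal I_a$ with probability $\alpha_a^\sigma$. Let $Q_a(W)$ be the law of $\tau$ given that a specified item of $L\cap\mathcal I_a$ lies in $L''$. By symmetry it does not depend on the item. Let $Q_a^\pm$ be its average under $\mu_a^\pm$.
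- *Follow.* Pick a heavy category $a$ with probability $n_a/K$, and use the empty page with the remaining probability. Draw $\tau\sim Q_a^\sigma$, which satisfies $\tau_a\ge s$. Select a uniform $s$-subset of $L\cap\mathcal I_a$.

The two actions contribute to (5), respectively,
$$\frac{s\chi_a}{2K}(\alpha_a^-Q_a^+-\alpha_a^+Q_a^-)(\mathbf t)\qquad\text{and}\qquad\frac{s\chi_a}{2K}(\alpha_a^+Q_a^--\alpha_a^-Q_a^+)(\mathbf t),$$
which cancel. An item is selected with probability at least $1/(4h)$ if its category is heavy, and at least $\alpha_a^\sigma/(4h)$ if it is light.

**Second scheme.** Let $\bar\mu=\sum_a(\mu_a^++\mu_a^-)$, a measure of mass $2A$. Fix nonnegative densities $f_a^\pm=d\mu_a^\pm/d\bar\mu$ with $f_a^++f_a^-\le1$ everywhere. Put $J=\lceil\log_2(2A)\rceil$ and $p=1/(25h)$.

A *point* is a pair $z=(w,j)$, where $w$ is a value of $W$ and $0\le j\le J$. It *covers* $a$ if $a$ is light for $w$ and $j$ is the largest index at most $J$ with $f_a^+(w)+f_a^-(w)\le2^{-j}$. Define
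$$\Lambda(dw,\{j\})=p\,2^{-j}\bar\mu(dw),\qquad g_a^\pm(z)=2^jf_a^\pm(w)\,\mathbb 1\{z\text{ covers }a\}\in[0,1].$$
A point covering $a$ satisfies $2^{-j}\le2(f_a^++f_a^-)(w)+2^{-J}$. Therefore
$$\Lambda(\text{points covering }a)\le5p,\qquad\int g_a^\pm\,d\Lambda=p(1-\alpha_a^\pm).$$
A finite configuration of points defines a template. A category $a$ covered by exactly two points receives the larger of their two counts $n_a$, and all other categories receive no slots.

The user draws $j$ uniformly, sets $z=(W,j)$, and draws an independent Poisson process $\mathcal S$ of intensity $\Lambda$. If the template of $\mathcal S+z$ has more than $K$ slots, the page is empty. Otherwise this template is used. For each category $a$ covered by $z$ and by exactly one point $z'$ of $\mathcal S$, all of $L\cap\mathcal I_a$ is then selected with probability $g_a^\sigma(z')$.

Fix $a$. For $|\mathbf t|\le K$, let $\pi_{\mathbf t}(z,z')$ be the probability that no point of $\mathcal S$ covers $a$ and that $\mathcal S+z+z'$ has template $\mathbf t$. The Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that
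$$\mathbb E\sum_{z'\in\mathcal S}F(z',\mathcal S-z')=\int\mathbb EF(z',\mathcal S)\,\Lambda(dz')\qquad\text{for measurable }F\ge0.$$
It shows that users with $b_a>0$ contribute to (5) the amount
$$\frac{\chi_a}{p(J+1)}\iint g_a^+(z)\,g_a^-(z')\,\pi_{\mathbf t}(z,z')\,\Lambda(dz)\Lambda(dz').$$
Since $\pi_{\mathbf t}$ is symmetric, users with $b_a<0$ contribute the opposite amount. So (5) holds.

Now fix $z$ and $z'$. The categories covered by both use at most $2k\le K/2$ slots. Every other category with slots is covered by one of them and a point of $\mathcal S$, or by two points of $\mathcal S$. These categories use, in expectation, at most
$$s\Big(2k\cdot5p+\frac{A(5p)^2}2\Big)\le\frac Kh\Big(\frac K{10h}+\frac A{50h^2}\Big)\le0.12\,K$$
slots. By Markov's inequality, $\sum_{|\mathbf t|\le K}\pi_{\mathbf t}(z,z')\ge1-0.24-5p\ge1/2$. By the Mecke equation again, an item in a light category is selected with probability at least $p(1-\alpha_a^\sigma)/(2(J+1))$.

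Mixing the two schemes equally preserves (5). Since $J\le\log_2(4K^3)$, the mixture has $\phi\ge c/(h\ln(2K))$. ∎

### C.5 Proof of Theorem 2: hard populations

We have $h=\max\{\min(\sqrt A,\sqrt K),\min(A^{1/3},K)\}$, and we give one graph population for each term. Categories without edges contain only irrelevant items. Throughout, the policy is stable.

#### C.5.1 Specialists and generalists

Let $B=\min(A,K)$. Take the complete bipartite graph with $B$ vertices per side, and repeat each edge $\lceil K/B\rceil$ times, so that $K\le k\le2K$. The edges at each vertex of side $0$ form one category. Let $Q=q_{a(i^\star)}(i^\star)$ and $t=\lfloor K/\sqrt B\rfloor$.

In group $0$, all candidates share a category, so $\mathbb P(Q<t\mid G=0)\le t/k\le B^{-1/2}$.

In group $1$, the category of $i^\star$ is uniform among $B$ values given the ranking. At most $K/(t+1)\le\sqrt B$ categories have more than $t$ items in the top $K$. Thus $\mathbb P(Q\ge t,\ \mathrm{pos}\le K\mid G=1)\le B^{-1/2}$.

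By (3), both bounds hold unconditionally, so $\mathbb EH_K\le4K/\sqrt B$. Then (4) gives $\Pi_A\le4\log_2(K+1)/\sqrt B$.

#### C.5.2 Locally sparse graphs

Let $B=\lfloor\min(A^{1/3},K)\rfloor$ and $n=B^2$. Take the union of $B$ independent uniform perfect matchings between two sets of $n$ vertices, and call its $B^3$ edges *links*.

A given set of $r$ vertices spans at least $j$ links with probability at most
$$\binom{Br}{j}(r/n)^j\le\big(er^2/(Bj)\big)^j .$$
For $j=\lceil r(3\ln(2n)+e^2r/B)\rceil$, this is at most $(2n)^{-3r}$. By a union bound, we can fix an outcome in which no set spans that many links. A subgraph with $r$ vertices, at most $s$ links and average degree $\delta>0$ then satisfies $\delta\le6\ln(2n)+2e^2r/B$ and $r\le2s/\delta$. Hence
$$\delta\le\delta(s):=6\ln(2n)+2e\sqrt{s/B}.$$
Make each link a category, and replace it by $u=\lceil K/B\rceil$ parallel edges. Then $k=Bu\ge K$.

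We assign each pair $(a,\mathbf q)$, where $a$ is a link and $|\mathbf q|<K$, to one endpoint of $a$. Let $t$ be the power of two with $t\le q_a+1<2t$. Let $\mathcal E$ be the set of links whose coordinate in $\mathbf q+\mathbf e_a$ is at least $t$. It contains $a$ and has at most $K/t$ elements.

Peel the graph with link set $\mathcal E$ in rounds, deleting in each round all vertices of current degree at most $2\delta(K/t)$. Each round deletes at least half of the remaining vertices, so there are at most $\log_2(4n)$ rounds. The *depth* of a vertex is the round in which it is deleted. For fixed $t$, induction on the rounds shows that depths do not decrease when $\mathcal E$ grows. Assign $(a,\mathbf q)$ to the endpoint of smaller depth, with ties going to side $0$.

By (3), $\mathbb EH_K$ is twice the expected number of candidates in the top $K$ that are assigned to $X$ itself. Fix $X$ and a ranking, and group these candidates by $t$ and by the depth $l$ of $X$.

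Within such a class, the sets $\mathcal E$ increase along the ranking. Consider the last one. It contains the link of every candidate in the class, and the other endpoint of that link has depth at least $l$ in it. All these links are therefore present in the round that deletes $X$, so there are at most $2\delta(K/t)$ of them. Each link accounts for at most $\min(t,u)$ candidates of the class, because their values of $q_a+1$ are distinct. The class thus has size at most
$$2\delta(K/t)\min(t,u)\le12u\ln(2n)+4e\sqrt{\frac K{tB}}\sqrt{tu}\le Cu\ln(2K).$$
There are at most $C\ln^2(2K)$ classes, so $\mathbb EH_K\le C(K/B)\ln^3(2K)$. Then (4) gives $\Pi_A\le C\ln^4(2K)/B$. ∎

### C.6 Proof of Theorem 3

Part 1 is Lemma 3, with $\omega=r/k$ if $r\le k$ and $\omega=1$ otherwise.

For part 2, use the population of Section C.2 with $R=k$. Every demand equals $1/A$. By (1), $\varepsilon$-stability gives, for each edge $xy$,
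$$|(\mathbb E_x-\mathbb E_y)F_\theta(\mathbf q(xy))|\le\varepsilon v_1\tag{6}$$
when $\theta_{xy}>0$, and hence for all $\theta$ by continuity.

For $\delta\in(0,1/2)$ and an integer $M\ge1$, define
$$\psi_\delta(n)=\int_{\delta/M}^1\Big(1-\frac{\mathbb E\,v_{1+\mathrm{Bin}(n-1,p)}}{v_1}\Big)\frac{dp}p .$$
This function is nondecreasing, with values in $[0,\ln(M/\delta)]$. Integrating (6) at $\theta=p\mathbb 1_T$ shows that it meets the second hypothesis of Lemma 5 with $\eta=\varepsilon\ln(M/\delta)$.

Let $S\sim\mathrm{Bin}(n-1,p)$. We have $\int_0^1\mathbb P(S=i)\,dp=1/n$ for $0\le i<n$. So, for $n\le M$,
$$\psi_\delta(n+1)-\psi_\delta(n)=\int_{\delta/M}^1\frac{\mathbb E[v_{1+S}-v_{2+S}]}{v_1}\,dp\ \ge\ \frac{1-v_{n+1}/v_1}{n}-\frac\delta M\ \ge\ \frac{1-\delta-1/\log_2(n+2)}{n}.\tag{7}$$

**Uniform bound.** For $\delta=1/10$, the right side of (7) is at least $1/(4n)$. Apply Lemma 5 to $4\psi_\delta$, with $\beta=0$ and $z=1+\varepsilon k$. Since $\ell(z)\ge\ln(1+z)$,
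$$k\ln(2+\varepsilon k)\,\mathbb P(\mathrm{pos}<M)\le9(1+\varepsilon k)\ln(10M).$$
Take $M=\lceil2\mathbb E\,\mathrm{pos}\rceil$, so that the probability is at least $1/2$. The claim follows from $\ln(10M)\le6\ln(1+\mathbb E\,\mathrm{pos})$ and from the inequality $\frac{\ln(2+x)}{1+x}\ge\frac{\ln(1+x)}{2x}$ at $x=\varepsilon k$.

**Exact exponent.** For $n\ge2^{1/\delta}$, the right side of (7) is at least $(1-2\delta)/n$. Hence Lemma 5 applies to $\psi_\delta/(1-2\delta)$ with $\beta=\ln\lceil2^{1/\delta}\rceil$. Take $z=\delta\varepsilon k$ and $M=\lceil\mathbb E\,\mathrm{pos}/\delta\rceil$, so that $\mathbb EH_{M-1}\ge(1-\delta)k$. For large $k$,
$$(1-\delta)k\big(\ln(\delta\varepsilon k)-\beta\big)\le\Big(\delta\varepsilon k+\frac{2+\varepsilon k}{1-2\delta}\Big)\ln\frac M\delta .$$
Letting $k\to\infty$ and then $\delta\to0$ gives $\liminf\,\ln\mathbb E\,\mathrm{pos}/\ln k\ge1/\varepsilon$. None of these estimates depends on $K$ or $N$. ∎
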